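# What graph autoencoders lose in attributed networks: a sharp community detection threshold for linear encoders

Claude

*Autonomous unpublished manuscript*

**Keywords:** Community detection; Attributed network; Graph autoencoder; Embedding dimension; Phase transition

## Abstract

A common approach to community detection trains a graph autoencoder with a generous embedding dimension and then selects the informative coordinates. We determine when such coordinates exist. The setting is the balanced contextual stochastic block model with $n$ nodes, about $n/\gamma$ Gaussian attributes of signal strength $\mu$, average degree $\log n\ll D\ll n$, and graph signal $|\lambda|<1$. Two communities are known to be detectable when $\lambda^2+\mu^2/\gamma>1$.

We find a sharp threshold for every linear encoder built from fixed polynomial graph filters and trained with squared loss and weight decay. It holds at all local minima and in every embedding dimension $o(n)$. The best threshold over these encoders is $\lambda^2+\chi(\lambda)\mu^2/\gamma=1$, with an explicit $\chi(\lambda)<1$ and $\chi(0)=1/2$. Below it, for two communities, no estimator beats chance from the graph and boundedly many slightly noised linear read-outs of the embedding. The same threshold governs global minimizers of the logistic cross-entropy in fixed dimension when $n^{\delta}\le D\le n^{1/100}$. For squared loss, heavy self-loops in the reconstruction target and a suitable filter close the gap, and the rank of the embedding then gives the number of communities.

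## 1. Introduction

An attributed network offers two sources of evidence about its communities: the edges and the node attributes. Graph autoencoders [10] combine them by propagating the attributes along the edges and training the resulting vectors to reconstruct the graph. Since the right dimension is unknown, Yang, Xiang, Luo and Zhang [20] proposed to choose a large one. A doubly penalized k-means step then discards redundant coordinates and merges redundant clusters. Their theorems start from an embedding in which some coordinates separate the clusters, and leave open whether the autoencoder produces one.

The contextual stochastic block model provides an exact benchmark. Deshpande, Montanari, Mossel and Sen [6] and Lu and Sen [13] showed that its information-theoretic threshold for two communities is $\lambda^2+\mu^2/\gamma=1$. Their algorithms are designed for the model. Semi-supervised graph convolutional networks have been compared with the optimum by methods of statistical physics [7].

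Less is known about autoencoders. Salha et al. [17] found linear encoders competitive with nonlinear ones. Klepper and von Luxburg [11] compared their solution spaces and identified the attributes as the main inductive bias. Chen et al. [5] gave a community detection guarantee conditional on the link prediction risk attained in training. Taing and Levin [19] studied misspecified dimensions in spectral embeddings without attributes. To our knowledge, no sharp detection threshold was known for an autoencoder that uses both sources.

We determine this threshold for linear encoders with fixed polynomial filters, when the degree is large and the graph alone is below its spectral threshold. We then optimize over all such encoders. They can succeed where neither source suffices alone, but none reaches the information-theoretic threshold. An inner-product decoder rewards only the positive half of the graph spectrum, and the attribute signal in the negative half is lost. Enlarging the embedding to any dimension $o(n)$ does not restore it.

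The outlier analysis follows the finite-rank perturbation method of [4]. The optimization of spectral weights follows work on phase retrieval [14,16] and heteroscedastic PCA [9], and matrix-valued weights are studied in [12]. The new ingredients are the sign constraint that reconstruction imposes on the weights, an argument excluding arbitrary downstream estimators, and a reduction of the cross-entropy to the squared loss.

Section 2 describes the model. Section 3 states the theorems, Section 4 applies them to the number of communities, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem settings

The $n$ nodes are split uniformly at random into $K\ge2$ communities of equal size. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$. Let the columns of $V\in\mathbb R^{n\times(K-1)}$ be an orthonormal basis of the centered vectors that are constant on communities. Given the communities, the adjacency matrix $A$ has independent edges, and the centered attributes form $X\in\mathbb R^{n\times m}$:

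$$\mathbb P(A_{ij}=1)=\rho+\lambda\sqrt D\,(VV^T)_{ij}\quad(i<j),\qquad X=\sqrt\mu\,VU^T+\Pi G. \tag{1}$$

Here $\rho=D/n$, the matrix $U\in\mathbb R^{m\times(K-1)}$ has orthonormal columns, and $G$ is independent noise with i.i.d. $N(0,1/m)$ entries.

Throughout, $K$, $\mu\ge0$ and $\lambda\in(-1,1)$ are fixed, while

$$n/m\to\gamma\in(0,\infty),\qquad D/\log n\to\infty,\qquad \rho\to0.$$

Limits are in probability. Inequalities between random quantities hold with probability tending to one, and $c,C$ denote positive constants.

For a centered unit vector $y$, the quantity $\|V^Ty\|^2$ is the share of its variance that lies between communities. It vanishes exactly when all community centroids of $y$ are zero, which is the notion of a redundant coordinate in [20].

### 2.2. Graph convolutional encoders

Let $B=\Pi A\Pi/\sqrt D$, regarded as an operator on $\mathbf 1^\perp$.

**Definition 1. Encoder.** Fix a polynomial $h_0$ and linearly independent polynomials $h_1,\dots,h_r$, with $r\ge1$. The embedding is

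$$Y=h_0(B)W_0+\sum_{l=1}^r h_l(B)XW_l=:\Phi W\in\mathbb R^{n\times p}. \tag{2}$$

The first term is a featureless branch and is omitted if $h_0=0$. One-hop and multi-hop convolutions, skip connections and polynomial filter banks in $B$ all have this form. We write $h=(h_1,\dots,h_r)^T$.

### 2.3. Graph autoencoder and its variational extension

**Definition 2. Loss.** For a symmetric $p\times p$ matrix $\Theta\succeq\beta I$, let

$$\mathcal L(W)=\tfrac12\|B-YY^T\|_F^2+\operatorname{tr}(Y\Theta Y^T)+\eta\|W\|_F^2. \tag{3}$$

The numbers $\beta$ and $\eta$ are fixed, while $\Theta$ may depend on the data. We assume $\eta>0$, except that $\eta=0$ is allowed when $r=1$, $h_0=0$ and $\gamma>1$.

The plain autoencoder has $\Theta=0$ and $\beta=0$. In the variational version, node $i$ has a latent law $N(y_i,C_i)$ with separately parametrized covariance, and the two factors of the decoder are sampled independently. The expected squared loss adds $\operatorname{tr}(Y\sum_iC_iY^T)$. The Kullback–Leibler term adds $\beta\|Y\|_F^2$ with $\beta\ge0$. The other new terms do not involve $W$, so every variational local minimum is a local minimum of (3) with $\Theta=\beta I+\sum_iC_i$.

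### 2.4. Motivations and innovations

A selection step can only keep information that the embedding contains. This study measures that information in four steps:

- (1) it finds the exact threshold of each encoder (2);
- (2) it finds the best threshold over all filters and weight decays;
- (3) it transfers the thresholds to the logistic decoder, in fixed dimension and for small polynomial degrees;
- (4) it gives a change of the squared loss that closes the gap and determines $K$.

## 3. Community detection based on graph autoencoders

### 3.1. Overview

Define a symmetric operator $H$ on $\operatorname{col}(\Phi)$ by

$$y^THy=y^TBy-\eta\min\{\|w\|^2:\Phi w=y\}.$$

Let $\theta_1\ge\theta_2\ge\cdots$ be its eigenvalues and $e_1,e_2,\dots$ orthonormal eigenvectors. The following is a variant of the classical description of linear autoencoders [1].

**Proposition 1.** *At a local minimum of (3), for a suitable choice of eigenvectors, $\operatorname{col}(Y)$ is spanned by leading eigenvectors of $H$ whose eigenvalues exceed $\beta$. If $\Theta=\beta I$, then $YY^T=\sum_{j\le p}(\theta_j-\beta)_+e_je_j^T$.*

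Complete $U$ to an orthogonal matrix $(U,U_\perp)$. After rotating the weights, $\Phi=[\Xi,\Phi_0]$, where

$$\Xi=[h_l(B)XU]_{1\le l\le r},\qquad \Phi_0=\big[h_0(B),\ [h_l(B)XU_\perp]_{1\le l\le r}\big].$$

Only $\Xi$ contains attribute signal. Put $P_0(\theta)=\eta I+\Phi_0^T(\theta-B)\Phi_0$, and let $\nu$ be the semicircle law on $[-2,2]$.

Lemma 2 provides a noise edge $\theta_*<2$. For $\theta>\theta_*$, the traces of the $r\times r$ attribute blocks of $P_0(\theta)^{-1}$, divided by $m$, converge to a matrix $Q=Q(\theta)\succ0$. It satisfies

$$Q^{-1}=\eta I+\gamma\int\frac{(\theta-a)hh^T}{d}\,d\nu(a),\qquad d=1+(\theta-a)q,\qquad q=\frac{h_0^2}{\eta}+h^TQh, \tag{4}$$

where the term $h_0^2/\eta$ is absent if $h_0=0$. Neither $\theta_*$ nor $Q$ depends on $\lambda$, $\mu$ or $K$. Define

$$F_\theta(a)=\frac{a-\theta}{d(a)}\,Q^{1/2}h(a)h(a)^TQ^{1/2},\qquad L(a)=\frac1{1+\lambda^2-\lambda a}.$$

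The *critical signal* $\mu_c\in(0,\infty]$ is given by

$$\frac1{\mu_c}=\sup_{\theta>\max(\theta_*,\beta)}\Big(\lambda_{\max}\int LF_\theta\,d\nu\Big)_+. \tag{5}$$

### 3.2. Theorem analysis

**Theorem 1.** *Let $Y$ be the embedding at any local minimum of (3).*

- *(a) If $\mu<\mu_c$ and $p=o(n)$, then for every polynomial $f$,*
$$\sup\{\|V^Tf(B)y\|:\ y\in\operatorname{col}(Y),\ \|y\|\le1\}\to0.$$
- *(b) Suppose in addition that $K=2$, and write $V=v$. Fix $p_0$ and $\tau>0$. Let the $p_0$ columns of $Z$ be vectors of norm at most one in $\operatorname{col}(Y)$, chosen in any way, even with knowledge of the communities. Let $\mathcal N$ be an independent standard Gaussian matrix. Then every unit-vector estimator $\hat v=\hat v(A,\,Z+\tau n^{-1/2}\mathcal N)$ satisfies $\hat v^Tv\to0$.*
- *(c) If $\mu>\mu_c$ and $\Theta=\beta I$, then for every $p\ge1$ we have $\|Y\|\ge c$, and a leading left singular vector $y$ of $Y$ satisfies $\sum_{l=1}^r\|V^Th_l(B)y\|^2\ge c$.*

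By (a), all coordinates and all their linear combinations are asymptotically redundant below $\mu_c$. Part (b) extends the failure to nonlinear methods, at the price of noise that is an arbitrarily small fraction of the signal. For fixed $p$, the matrix $Z$ may be the entire whitened embedding. For growing $p$, it may hold the normalized linear scores of a nearest-centroid rule with boundedly many centroids. The proof is in **Appendix A**.

For $-2\le\beta<2$, put $I_\beta(\lambda)=\int_\beta^2L^2\,d\nu$.

**Theorem 2.** *Let $-2\le\beta<2$.*

- *(a) Every encoder and weight decay satisfy $\mu_c^2\ge\gamma/I_\beta(\lambda)$.*
- *(b) If $\mu^2>\gamma/I_\beta(\lambda)$, there are $\eta>0$ and a single polynomial filter, positive on $[-2,2]$, with $\mu_c<\mu$. For this encoder, $\Theta=\beta I$ and every $p\ge K-1$, each local minimum has $\operatorname{rank}Y=K-1$, and $\|V^Ty\|\ge c$ for all unit $y\in\operatorname{col}(Y)$.*
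- *(c) If $\eta=0$ (so that $r=1$, $h_0=0$ and $\gamma>1$) and $\lambda^2\gamma\le1$, then $\mu_c=\infty$ for every filter.*

The proof is in **Appendix B**. Plain and variational autoencoders have $\beta\ge0$. Their best threshold is therefore obtained at $\beta=0$, and it equals

$$\boxed{\ \lambda^2+\chi(\lambda)\,\frac{\mu^2}{\gamma}=1\ },\qquad \chi(\lambda)=\frac12+\frac1\pi\left[\frac{(1+\lambda^2)\arctan\lambda}{\lambda^2}-\frac{1-\lambda^2}{\lambda(1+\lambda^2)}\right]. \tag{6}$$

Here $\chi=I_0/I_{-2}$ lies strictly between 0 and 1, and $\chi(0)=1/2$. Table 1 gives some values.

**Table 1.** Value of $\mu^2/\gamma$ needed for two communities.

| $\lambda$ | −0.9 | −0.5 | 0 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Information-theoretic threshold | 0.19 | 0.75 | 1 | 0.75 | 0.19 |
| Best autoencoder, from (6) | 11.96 | 5.21 | 2 | 0.876 | 0.193 |

At $\lambda=0.5$ and $\mu^2/\gamma=0.9$, a suitable autoencoder succeeds although neither source suffices alone. At $\lambda=0$ and $1<\mu^2/\gamma<2$, all of them fail although PCA of the attributes succeeds. In the setting of (c), they fail for every fixed attribute strength.

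### 3.3. The cross-entropy loss

Let the decoder predict an edge with log-odds $\log\frac{\rho}{1-\rho}+x_{ij}$. Here $x_{ij}=n\,y_i^Ty_j/\sqrt D$, the vector $y_i$ is the $i$th row of $Y$, and the factor $n/\sqrt D$ fixes the units of $Y$. Counting diagonal pairs as non-edges, the penalized cross-entropy relative to $W=0$ is

$$\mathcal C(W)=\frac1n\sum_{i,j}\big[\log(1-\rho+\rho e^{x_{ij}})-A_{ij}x_{ij}\big]+\beta\|Y\|_F^2+\eta\|W\|_F^2. \tag{7}$$

We impose no bound on the embedding vectors.

**Theorem 3.** *Fix $p$, $\eta>0$, $\beta\ge0$ and $\delta>0$, and let $n^\delta\le D\le n^{1/100}$. Every global minimizer $W$ of (7) satisfies $\mathcal L(W)\le\min\mathcal L+o(1)$, where $\Theta=\beta I$. All three parts of Theorem 1 hold for its embedding, except possibly when $\beta=\theta_*$ and $\mu<\mu_c$. In that case $\|Y\|_F\to0$.*

The proof is in **Appendix C**.

## 4. Application

Taking $\Theta=-2I$ in (3) is the same as reconstructing $B+2I$. This amounts to adding self-loops of weight $2\sqrt D$ to the target graph. Since $I_{-2}=1/(1-\lambda^2)$, Theorem 2 shows that this change removes the gap. It also determines the two quantities sought in [20], the useful dimension and the number of communities.

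**Corollary 1.** *Given $\gamma$ and $\varepsilon>0$, there is a finite list of single-filter encoders and weight decays with the following property. Train each to a local minimum of (3) with $\Theta=-2I$ and any $p\ge K-1$, and keep the embedding $Y$ of largest operator norm. Whenever $|\lambda|\le1-\varepsilon$ and $\lambda^2+\mu^2/\gamma\ge1+\varepsilon$, we have $K=1+\operatorname{rank}Y$, and $\|V^Ty\|\ge c$ for every unit $y\in\operatorname{col}(Y)$.*

The list does not depend on $K$, $\lambda$ or $\mu$. By Proposition 1, each training run is an eigenvalue computation.

## 5. Conclusion and discussion

For the encoders studied here, the embedding step has its own detection threshold, strictly above the information-theoretic one. A larger embedding of dimension $o(n)$, more filters and variational noise all leave the bound (6) in force. Changing the reconstruction target removes it.

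The results do not cover nonlinear encoders, class-reweighted cross-entropy, bounded degrees or failure in dimensions proportional to $n$. We treat the variational autoencoder only with squared loss. The most natural open question is whether a trained ReLU encoder can pass (6).

## Appendix A. Proof of Theorem 1

### A.1. Proof of Proposition 1

If $\eta>0$, a local minimizer has no component in $\ker\Phi$. In all cases, therefore, $Y$ locally minimizes

$$-\operatorname{tr}Y^THY+\operatorname{tr}Y\Theta Y^T+\tfrac12\|Y^TY\|_F^2$$

among matrices with columns in $\operatorname{col}(\Phi)$. Stationarity gives $HY=Y(\Theta+Y^TY)$.

Let $(t_i,u_i)$ be orthonormal eigenpairs of $\Theta+Y^TY$. Each nonzero $Yu_i$ is an eigenvector of $H$ with eigenvalue $t_i\ge\beta+\|Yu_i\|^2$. Suppose that $e\perp\operatorname{col}(Y)$ is a unit eigenvector with eigenvalue $t$. The perturbation $Y+\epsilon eu_i^T$ changes the objective by $\epsilon^2(t_i-t)+\epsilon^4/2$. Hence $t\le t_i$ for every $i$, which proves the first claim.

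If $\Theta=\beta I$, the vectors $Yu_i$ are orthogonal and $\|Yu_i\|^2=t_i-\beta$. If also $\operatorname{rank}Y<p$, then some $t_i$ equals $\beta$, so all unused eigenvalues are at most $\beta$. ∎

### A.2. The graph

**Lemma 1.** *The spectral distribution of $B$ tends to $\nu$, and $\|B\|\to2$. For continuous $f$, we have $V^Tf(B)V\to(\int fL\,d\nu)I$.*

**Proof.** Condition on the communities and put $M=(A-\mathbb EA)/\sqrt D$. Then

$$B=\Pi M\Pi+\lambda VV^T-o(1)\Pi. \tag{A.1}$$

The entries of $M$ above the diagonal are independent, have variances $(1+o(1))/n$, and satisfy $\mathbb E|M_{ij}|^k\le CD^{1-k/2}/n$ for $k\ge2$. Wigner's theorem applies, and $\|M\|\to2$ by [3].

Call a deterministic vector *flat* if its entries are $O(n^{-1/2})$. For flat $u,u'$, expand $u^TM^ku'$ over walks. Only walks that traverse a tree twice contribute to the limiting mean, and the variance is $O(1/n)$. Thus $u^TM^ku'-u^Tu'\int a^kd\nu\to0$.

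Since $V^T\mathbf 1=0$, it follows that $V^T(z-\Pi M\Pi)^{-1}V\to g(z)I$ off $[-2,2]$, where $g(z)=\int(z-a)^{-1}d\nu$. Because $|\lambda g|<1$, the term $\lambda VV^T$ creates no outlier. Woodbury's identity gives $V^T(z-B)^{-1}V\to g(1-\lambda g)^{-1}I$. On $[-2,2]$ the boundary values satisfy $|g|=1$ and $2\operatorname{Re}g=a$, so Stieltjes inversion gives the measure $L\,d\nu$. ∎

In A.3 and A.4 we pass to subsequences on which Lemma 1 holds almost surely, and condition on $A$ and $V$. We use an eigenbasis of $B$, with eigenvalues $a_k$. In this basis $XU_\perp$ has independent $N(0,I/m)$ rows $g_k$. The rows of $\Phi_0$ are

$$\varphi_k=\big(h_0(a_k)\mathbf e_k,\ h(a_k)\otimes g_k\big),$$

where $\mathbf e_k$ is a coordinate vector.

### A.3. The noise model

We use strong asymptotic freeness [8, Section 4.2], the real analogue of [15], in the following form. It follows by viewing $XU_\perp$ as a corner of a GOE matrix.

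**(SF)** *Consider a symmetric block matrix whose blocks are fixed polynomials in $B$, $XU_\perp$ and its transpose. The normalized traces of its square blocks converge. It has a deterministic limiting spectral law, and its extreme eigenvalues converge to the endpoints of the support of that law.*

Define $H_0$, $\theta_j^0$ and $e_j^0$ from $\Phi_0$ as in Section 3.1. Write $S=\theta-B$ and $s_k=\theta-a_k$. If $y=\Phi_0w$ and $w'$ is the component of $w$ in $\ker\Phi_0$, then

$$w^TP_0(\theta)w=y^T(\theta-H_0)y+\eta\|w'\|^2. \tag{A.2}$$

So the number of $\theta_j^0$ above $\theta$ equals the number of negative eigenvalues of $P_0(\theta)$. When $P_0\succ0$, put $R=P_0^{-1}$. Then

$$\mathcal G(\theta):=\Phi_0R\Phi_0^T=\sum_j\frac{e_j^0e_j^{0T}}{\theta-\theta_j^0}. \tag{A.3}$$

**Lemma 2.** *There is $\theta_*<2$ with the following properties.*

- *(i) $\theta_1^0\to\theta_*$. For each $\epsilon>0$, at least $c(\epsilon)n$ of the $\theta_j^0$ exceed $\theta_*-\epsilon$.*
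- *(ii) For $\theta>\theta_*$ we have $P_0\succeq c(\theta)I$. The limit $Q$ exists, is analytic and nonincreasing, and satisfies (4) with $d>0$ on $[-2,2]$. Moreover, $\max_k|\mathcal G_{kk}-(q/d)(a_k)|\to0$.*
- *(iii) For $\theta>\theta_*$ and symmetric $J\ne0$, we have $\gamma\int\operatorname{tr}(JF_\theta JF_\theta)\,d\nu<\operatorname{tr}J^2$.*
- *(iv) $Q$ is bounded on $(\theta_*,\infty)$, and $(\theta-\theta_*)\int q/d\,d\nu\to0$ as $\theta\downarrow\theta_*$.*

**Proof.** (i) By (SF), $b(\theta)=\lim\lambda_{\min}P_0(\theta)$ exists. It is concave and nondecreasing. Taking traces shows that it is negative for very negative $\theta$.

Also $b(2)>0$. This is immediate if $\eta>0$. If $\eta=0$, then $P_0(2)=\sum_k(2-a_k)h(a_k)^2g_kg_k^T$. All weights are at least $-o(1)$, and more than $(1+c)m$ of them exceed $c$ because $\gamma>1$. The lower bound on the smallest singular value of a tall Gaussian matrix now applies.

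Thus $b$ has a unique zero $\theta_*<2$ and changes sign there. For $\theta<\theta_*$, the limiting law of $P_0(\theta)$ gives positive mass to $(-\infty,0)$. Now use (A.2).

(ii) Polynomial approximation of the inverse and (SF) give the limit $Q\succ0$. The matrices $R$ are nonincreasing in $\theta$ and uniformly bounded in a complex neighborhood of each $\theta>\theta_*$. So $Q$ is nonincreasing and analytic.

Let $P^{(k)}=P_0-s_k\varphi_k\varphi_k^T$. Apart from a decoupled diagonal entry $\eta$ when $h_0\neq0$, this is the same model with one row removed. Hence (SF) gives $P^{(k)}\succeq cI$ along every sequence $k=k(n)$. The smallest eigenvalue is Lipschitz in the Gaussian matrix on a ball of bounded operator norm. Gaussian concentration and a union bound therefore give $P^{(k)}\succeq cI$ for all $k$ at once.

Put $R^{(k)}=(P^{(k)})^{-1}$. The difference $R-R^{(k)}$ has bounded norm and rank at most one. Concentration of Gaussian quadratic forms gives, uniformly in $k$,

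$$\hat q_k:=\varphi_k^TR^{(k)}\varphi_k=q(a_k)+o(1).$$

The Sherman–Morrison formula gives

$$R\varphi_k=\frac{R^{(k)}\varphi_k}{1+s_k\hat q_k},\qquad(1+s_k\hat q_k)(1-s_k\mathcal G_{kk})=1.$$

The first factor in the last identity equals $\det P_0/\det P^{(k)}>0$, and the second is bounded. So $d(a_k)\ge c$ for all $k$. The $a_k$ become dense in $[-2,2]$, so $d>0$ there. The formula for $\mathcal G_{kk}$ follows.

Finally, take normalized traces of the attribute blocks of $\eta R+\sum_ks_k\varphi_k\varphi_k^TR=I$. The same concentration yields $\eta Q+\gamma\int(\theta-a)hh^TQ/d\,d\nu=I$, which is (4).

(iii) Put $N=-Q^{-1/2}Q'Q^{-1/2}\succeq0$ and $\mathcal T(J)=\gamma\int F_\theta JF_\theta\,d\nu$. Differentiating (4) gives

$$N=\gamma\,Q^{1/2}\Big(\int\frac{hh^T}{d^2}\,d\nu\Big)Q^{1/2}+\mathcal T(N).$$

The first term is positive definite because the filters are linearly independent. So $N\succ0$ and $\mathcal T(N)\preceq tN$ for some $t<1$. The map $\mathcal T$ preserves order, and every symmetric $J$ lies between $-CN$ and $CN$ for some $C$. Hence $\mathcal T^k(J)\to0$. Since $\mathcal T$ is self-adjoint for the trace inner product, its norm is less than one.

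(iv) Positivity of $d$ gives $h(a)^TQh(a)\le1/(a-\theta)$ on $(\theta,2]$. For $\theta$ near $\theta_*$, this bounds $h^TQh$ on a fixed interval. Linear independence then bounds $Q$, and monotonicity handles larger $\theta$.

Taking $J=I$ in (iii) gives $\int(a-\theta)^2(h^TQh)^2d^{-2}\,d\nu<r/\gamma$. Also $Q\succeq Q(3)\succ0$ for $\theta\le3$. Remove a $\zeta$-neighborhood of the finite set $\{a:(a-\theta_*)h(a)=0\}$. On the remainder, $\int q/d\,d\nu$ stays bounded as $\theta\downarrow\theta_*$. On the neighborhood, $(\theta-\theta_*)q/d\le1$ by (A.3), (i) and (ii). Let $\theta\downarrow\theta_*$ and then $\zeta\downarrow0$. ∎

### A.4. Adding the signal

Let $P(\theta)=\eta I+\Phi^TS\Phi$. The analogue of (A.2) holds for $P$ and $H$. For $\theta>\theta_*$, put

$$\Sigma_n=\eta I+\Xi^T(S-S\mathcal GS)\Xi,\qquad\Gamma=(I-\mathcal GS)\Xi.$$

Write $w=(w_U,w_0)$ according to $\Phi=[\Xi,\Phi_0]$. Completing the square gives

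$$w^TPw=w_U^T\Sigma_nw_U+\big\|P_0^{1/2}(w_0+R\Phi_0^TS\Xi w_U)\big\|^2. \tag{A.4}$$

Thus the number of $\theta_j$ above $\theta$ equals the number of negative eigenvalues of $\Sigma_n(\theta)$. Minimizing over $w_0$ also shows that $\Sigma_n$ is nondecreasing in $\theta$.

**Lemma 3.** *For every polynomial $f$, locally uniformly in $\theta>\theta_*$,*

$$\Sigma_n\to\Sigma\otimes I_{K-1},\qquad\Sigma(\theta)=Q^{-1/2}\Big(I-\mu\int LF_\theta\,d\nu\Big)Q^{-1/2}, \tag{A.5}$$

$$V^Tf(B)\Gamma\to\sqrt\mu\int\frac{fLh^T}{d}\,d\nu\otimes I_{K-1}, \tag{A.6}$$

$$V^Tf(B)\,\mathcal G\,f(B)V\to\int\frac{f^2Lq}{d}\,d\nu\;I_{K-1}. \tag{A.7}$$

**Proof.** Let $v_k$ and $\xi_k$ be the rows of $V$ and $XU$ in the eigenbasis. They are independent of $\mathcal G$. Lemma 1 and the law of large numbers give the weak limits

$$\sum_k\xi_k\xi_k^T\delta_{a_k}\to(\gamma+\mu L)\nu\,I,\qquad\sum_kv_k\xi_k^T\delta_{a_k}\to\sqrt\mu\,L\nu\,I,\qquad\sum_kv_kv_k^T\delta_{a_k}\to L\nu\,I.$$

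The limits have no atoms, so $\max_k(\|v_k\|+\|\xi_k\|)\to0$.

Changing the signs of the $g_k$ conjugates $\mathcal G$ by a diagonal sign matrix and preserves its law. Let $T$ be $\mathcal G$, $I-\mathcal GS$ or $S-S\mathcal GS$. Averaging over the signs shows that the off-diagonal part of $x^TTx'$ has mean square at most $2\|x\|_\infty^2\|T\|^2\|x'\|^2$. Hence only the diagonals contribute to the three limits. By Lemma 2(ii), these diagonals are asymptotically $q/d$, $1/d$ and $(\theta-a)/d$.

This proves (A.6) and (A.7). It also gives $\Sigma=\eta I+\int(\gamma+\mu L)(\theta-a)hh^T/d\,d\nu$, which equals (A.5) by (4). Uniformity holds because all the matrices are uniformly Lipschitz in $\theta$ on compact subsets of $(\theta_*,\infty)$. ∎

Let $E_\epsilon=\operatorname{span}\{e_j^0:\theta_j^0\ge\theta_*-\epsilon\}$. By (A.3), the projection $\Pi_\epsilon$ onto $E_\epsilon$ satisfies $\Pi_\epsilon\preceq2\epsilon\,\mathcal G(\theta_*+\epsilon)$. Lemma 2 and (A.7) therefore give

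$$\dim E_\epsilon\le\omega(\epsilon)n,\qquad\|\Pi_\epsilon f(B)V\|_F^2\le C_f\,\omega(\epsilon), \tag{A.8}$$

where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Lemma 4.** *Let $y$ denote a unit vector in $\operatorname{col}(\Phi)$.*

- *(i) If $\mu<\mu_c$ and $\beta>\theta_*$, then $\theta_1<\beta$.*
- *(ii) If $\mu<\mu_c$ and $\beta\le\theta_*$, then $\theta_1\to\theta_*$. Every $y$ with $y^THy\ge\theta_*-o(1)$ satisfies $\operatorname{dist}(y,E_\epsilon)\to0$ for each $\epsilon>0$.*
- *(iii) If $\mu>\mu_c$, then $\theta_1\ge\max(\beta,\theta_*)+c$. Every $y$ with $y^THy\ge\theta_1-o(1)$ satisfies $\sum_{l=1}^r\|V^Th_l(B)y\|^2\ge c$. If $r=1$ and $h>0$ on $[-2,2]$, then also $\|V^Ty\|\ge c$.*

**Proof.** Let $w$ be the preimage of $y$ of minimal norm.

(i) By (5) and continuity, $\Sigma(\beta)\succ0$. So $P(\beta)\succ0$.

(ii) By (5) and Lemma 2(iv), $\Sigma(\theta)\succeq(1-\mu/\mu_c)Q^{-1}\succeq2cI$, with one constant $c$ for all $\theta>\theta_*$. Hence $\theta_1\le\theta_*+o(1)$. The min-max principle gives $\theta_j\ge\theta_j^0$, so $\theta_1\to\theta_*$.

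For each $\zeta>0$, equation (A.4) gives

$$c\|w_U\|^2\le w^TP(\theta_*+\zeta)w\le\zeta+o(1).$$

Thus $w_U\to0$. The vector $y_0=\Phi_0w_0$ then satisfies $\|y-y_0\|\to0$ and

$$y_0^TH_0y_0\ge y_0^TBy_0-\eta\|w_0\|^2\ge\theta_*-o(1).$$

Since $H_0\preceq\theta_*+o(1)$, the component of $y_0$ outside $E_\epsilon$ tends to zero.

(iii) For some $\theta>\max(\beta,\theta_*)$, the matrix $\Sigma(\theta)$ has a negative eigenvalue. So $\theta<\theta_1\le3$. At $\theta_1$ we have $P\succeq0$, hence $\Sigma_n\succeq0$, while $w^TPw=o(1)$. By (A.4), $y=\Gamma w_U+o(1)$. As $\Gamma$ is bounded, $\|w_U\|\ge c$.

Stacking (A.6) over $f=h_1,\dots,h_r$ gives the matrix $\sqrt\mu\int Lhh^T/d\,d\nu\otimes I$. It is uniformly positive definite on $[\theta,3]$, which proves the overlap bound. For the last claim take $f=1$. ∎

### A.5. Proof of parts (a) and (c)

Part (c) follows from Proposition 1 and Lemma 4(iii).

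Let $\mu<\mu_c$. If $\beta>\theta_*$, then $Y=0$. Otherwise every unit $y\in\operatorname{col}(Y)$ satisfies $y^THy\ge\theta_p\ge\theta_p^0\ge\theta_*-o(1)$, by Lemma 2(i) and $p=o(n)$. In both cases, for each $\epsilon>0$,

$$\sup\{\operatorname{dist}(y,E_\epsilon):\ y\in\operatorname{col}(Y),\ \|y\|\le1\}\to0. \tag{A.9}$$

Combining (A.8) with (A.9) and letting $\epsilon\to0$ proves (a). ∎

### A.6. Proof of part (b)

The space $E_\epsilon$ is determined by $A$ and $GU_\perp$, and $GU_\perp$ is independent of $(A,v)$. By (A.9), $Z$ is close to a member of a short list that depends only on these two matrices. We show that no member of such a list helps.

*Step 1: the graph alone.* We claim that for each $t>0$ there is $c_t>0$ such that, with probability tending to one,

$$\sup_{\|u\|=1}\mathbb P(|u^Tv|\ge t\mid A)\le e^{-c_tn}. \tag{A.10}$$

We use the second moment method, as in [2]. Here $v$ is uniform on the balanced vectors in $\{\pm n^{-1/2}\}^n$. Let $\Lambda_v$ be the likelihood ratio of $A$ given $v$ with respect to the Erdős–Rényi law $\mathbb Q$ of density $\rho$, and let $\bar\Lambda=\mathbb E_v\Lambda_v$. Then

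$$\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}=\prod_{i<j}\Big(1+\frac{\lambda^2n\,v_iv_jv_i'v_j'}{1-\rho}\Big)\le\exp\frac{\lambda^2n(v^Tv')^2}{2(1-\rho)}.$$

For independent prior samples, $\mathbb P(v^Tv'=x)\le C\sqrt n\,e^{-nx^2/2}$. This is Hoeffding's inequality for independent signs, conditioned on balance.

Let $\Delta(A)$ be the probability that two independent posterior samples have $v^Tv'\ge t^2/2$. Under the model, $\mathbb P(\bar\Lambda\le1/n)\le1/n$. Since $|\lambda|<1$,

$$\mathbb E\big[\Delta\,1_{\bar\Lambda>1/n}\big]\le n\,\mathbb E_{v,v'}\big[1_{v^Tv'\ge t^2/2}\,\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}\big]\le e^{-cn}.$$

So $\Delta$ is exponentially small with probability tending to one.

Now condition both posterior samples on $\{u^Tv\ge t\}$. Their expected inner product is at least $t^2$, so it is at least $t^2/2$ with probability at least $t^2/2$. Hence $\mathbb P(u^Tv\ge t\mid A)^2\le2\Delta/t^2$ for every $u$. This proves (A.10).

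*Step 2: the list.* Choose $\zeta\in(0,1)$ with $4p_0\zeta^2/\tau^2<c_t/3$. Then choose $\epsilon$ with $p_0\,\omega(\epsilon)\log(3/\zeta)<c_t/3$. Let $\mathcal Z$ consist of the matrices whose columns belong to a minimal $\zeta$-net of the unit ball of $E_\epsilon$. By (A.8), $|\mathcal Z|\le e^{c_tn/3}$. By (A.9), some $Z'\in\mathcal Z$ has $\|Z-Z'\|_F^2\le4p_0\zeta^2$.

Let $\pi(Z)$ be the probability, over $\mathcal N$ alone, that $|\hat v^Tv|\ge t$. A Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\pi(Z)^2\le e^{n\|Z-Z'\|_F^2/\tau^2}\pi(Z')\le e^{c_tn/3}\sum_{Z''\in\mathcal Z}\pi(Z'').$$

Given $(A,GU_\perp)$, the list is fixed and $v$ has its posterior law given $A$. By (A.10), the right side has conditional expectation at most $e^{-c_tn/3}$. So $\pi(Z)\to0$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Part (a).** Let $\theta>\max(\theta_*,\beta)$, let $u\in\mathbb R^r$ be a unit vector, and put $f=u^TF_\theta u$. Then $f(a)\le0$ for $a\le\beta$. Lemma 2(iii) with $J=uu^T$ gives $\gamma\int f^2d\nu<1$. Since $L>0$,

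$$\int Lf\,d\nu\le\int_\beta^2Lf\,d\nu\le\sqrt{I_\beta/\gamma}.$$

Now apply (5).

**Part (b).** Choose $\alpha$ with $(\mu I_\beta)^{-1}<\alpha<(\gamma I_\beta)^{-1/2}$. The function $f=\alpha L1_{(\beta,2]}$ satisfies

$$\gamma\int f^2d\nu<1,\qquad\mu\int Lf\,d\nu>1,\qquad\eta:=1+\gamma\int f\,d\nu>0. \tag{B.1}$$

These strict inequalities persist for a nearby continuous $f\ge0$ that vanishes on $[-2,\beta+\zeta]$, with $\zeta$ small. Such a function can be written as

$$f=-\frac{t}{1+t},\qquad t(a)=(\beta-a)h(a)^2,\qquad 1+t>0,$$

with a continuous $h\ge0$. Replace $h$ by a uniformly close positive polynomial, and redefine $t$, $f$ and $\eta$ accordingly. Then (B.1) and $1+t>0$ still hold.

We have $P_0(\beta)=\eta I+\sum_kt(a_k)g_kg_k^T$. Put

$$z(x)=-\frac1x+\gamma\int\frac{t}{1+xt}\,d\nu.$$

Silverstein and Choi [18] proved the following. If $x\ne0$, the function $1+xt$ has no zero on $[-2,2]$, and $z'(x)>0$, then $z(x)$ lies outside the limiting support of $\sum_kt(a_k)g_kg_k^T$, and the limiting Stieltjes transform at $z(x)$ equals $x$.

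For $0<x\le1$ we have $|xt/(1+xt)|\le|f|$, so $x^2z'(x)\ge1-\gamma\int f^2d\nu>0$. Thus $z$ maps $(0,1]$ onto $(-\infty,-\eta]$. By (SF), $P_0(\beta)\succeq cI$. Therefore $\theta_*<\beta$, $Q(\beta)=1$ and $F_\beta=f$.

It follows that $\Sigma(\beta)=1-\mu\int Lf\,d\nu<0$, so $\mu>\mu_c$. The scalar function $\Sigma$ is analytic, nondecreasing and positive for $\theta\ge2$. It thus has a unique zero $\hat\theta>\beta$. By (A.4) and (A.5), exactly $K-1$ eigenvalues of $H$ exceed $\beta$, and all of them tend to $\hat\theta$. Proposition 1 and Lemma 4(iii) complete the proof.

**Part (c).** In terms of the orthonormal Chebyshev polynomials of $\nu$, the function $L$ has coefficients $1,\lambda,\lambda^2,\dots$. Hence $\int L\,d\nu=1$ and $I_{-2}=1/(1-\lambda^2)$.

For $\eta=0$, equation (4) says that $\int F_\theta\,d\nu=-1/\gamma$. Lemma 2(iii) then bounds the variance of $F_\theta$ by $(\gamma-1)/\gamma^2$. So

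$$\int LF_\theta\,d\nu\le-\frac1\gamma+\frac1\gamma\sqrt{\frac{\lambda^2(\gamma-1)}{1-\lambda^2}},$$

which is nonpositive when $\lambda^2\gamma\le1$. ∎

**Formula (6).** Substituting $a=2\cos\phi$ gives

$$I_0=\frac2\pi\int_0^{\pi/2}\frac{\sin^2\phi\;d\phi}{(1+\lambda^2-2\lambda\cos\phi)^2}.$$

Integrate by parts and use $\int_0^{\pi/2}(1+\lambda^2-2\lambda\cos\phi)^{-1}d\phi=(\pi/2+2\arctan\lambda)/(1-\lambda^2)$. This yields $(1-\lambda^2)I_0=\chi(\lambda)$.

**Proof of Corollary 1.** For each $|\lambda|\le1-\varepsilon$, apply the construction in (b) with $\beta=-2$ and signal $\mu_0(\lambda)=\sqrt{\gamma(1+\varepsilon-\lambda^2)}$. The facts $\theta_*<-2$ and $F_{-2}=f$ do not depend on $\lambda$, $\mu$ or $K$. The inequality $\mu\int Lf\,d\nu>1$ persists for all nearby $\lambda'$ and all $\mu\ge\mu_0(\lambda')$. Compactness gives a finite list in which, for all admissible parameters, some encoder has $\Sigma(-2)<0$.

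Every encoder with $\Sigma(-2)<0$ has $\|Y\|\ge c$ and satisfies the conclusion of (b). For every other encoder, $\Sigma>0$ on $(-2,\infty)$ by analyticity and monotonicity, so $\|Y\|\to0$. ∎

## Appendix C. Proof of Theorem 3

Put $\mathcal L^\circ=\mathcal L-\mathcal L(0)$ and $\psi(x)=\log(1-\rho+\rho e^x)-\rho x\ge0$. Let $\Psi(Y)=n^{-1}\sum_{i,j}\psi(x_{ij})$. Since $\sum_jx_{ij}=0$ for every $i$,

$$\mathcal C(W)=-\operatorname{tr}Y^TBY+\Psi(Y)+\beta\|Y\|_F^2+\eta\|W\|_F^2. \tag{C.1}$$

The loss $\mathcal L^\circ$ is the same expression with $\frac12\|YY^T\|_F^2$ in place of $\Psi(Y)$.

*Step 1: $\min\mathcal C\le\min\mathcal L^\circ+o(1)$.* Suppose that $Y$ is bounded and has entries $O(n^{-1/2+\delta/8})$. Then $\max|x_{ij}|\to0$, and $\Psi(Y)=\frac12\|YY^T\|_F^2+o(1)$. It suffices to find near-minimizers of $\mathcal L^\circ$ of this kind. Fix $\epsilon>0$ and treat each $j\le p$ as follows.

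If $\theta_j\le\theta_*+\epsilon$, replace $e_j$ by an independent, normalized Gaussian combination of all $e_i$ with $\theta_i\ge\theta_*-\epsilon$. There are at least $cn$ of these, so the entries are $O(\sqrt{\log n/n})$. The combination is asymptotically orthogonal to the other chosen vectors, and its Rayleigh quotient is at least $\theta_j-2\epsilon$.

If $\theta_j>\theta_*+\epsilon$, the minimal preimage $w$ of $e_j$ solves $P(\theta_j)w=0$. So $w_0=-R\Phi_0^TS\Xi w_U$. Also $\eta\|w\|^2=e_j^TBe_j-\theta_j\le C$. Replace $R$ by a fixed polynomial in $P_0$ that changes $w$ by at most $\epsilon$. The new image is a combination, with bounded coefficients, of boundedly many products of $B$, $\Pi$, $X$, $X^T$ and $UU^T$ applied to columns of $U$.

By rotation invariance we may take $U$ flat. By (1) and (A.1), the image is then a bounded combination of products of $M$, $G$ and $G^T$ applied to flat vectors. Expand the $2k$th moment of the $i$th entry of such a product over $2k$ walks from $i$. Only terms in which every edge is repeated survive. Each distinct edge contributes $O(1/n)$. The union of the walks is connected, so it has no more free vertices than edges. The moment is therefore $O(n^{-k})$. Markov's inequality with large $k$ gives the required bound on all entries.

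Scaling the chosen vectors by $(\theta_j-\beta)_+^{1/2}$ gives $\mathcal L^\circ\le\min\mathcal L^\circ+C\epsilon+o(1)$. Let $\epsilon\to0$.

*Step 2: few nodes have long vectors.* Let $W$ minimize $\mathcal C$. Each summand in (7) is at least $-A_{ij}\log(1/\rho)-2\rho$, and all degrees are at most $2D$. So any set of summands from one row totals at least $-3D\log n$. From $\mathcal C(W)\le0$ we obtain $\eta\|W\|_F^2\le3D\log n$. Together with (C.1), this gives

$$\|Y\|_F^2\le D^2,\qquad\Psi(Y)\le D^2.$$

Let $\mathcal B=\{i:x_{ii}>0.9\log(1/\rho)\}$. Partition the sphere of $\mathbb R^p$ into $C_p$ cells within which inner products are at least $8/9$. At least $|\mathcal B|^2/C_p$ ordered pairs then have $x_{ij}\ge0.8\log(1/\rho)$, and hence $\psi(x_{ij})\ge\rho^{0.2}/2$. Therefore $|\mathcal B|\le Cn^{0.6}D\le Cn^{0.61}$. The pairs that meet $\mathcal B$ contribute at least $-6|\mathcal B|D\log n/n=-o(1)$ to (7).

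*Step 3: the long vectors can be projected away.* Write $Y=Y'+Y''$, where $Y''$ consists of the rows in $\mathcal B$. We have $x_+\le2\psi(x)+2\log n$. Because $\sum_jx_{ij}=0$, it follows that $\sum_j|x_{ij}|\le8nD^2$. Equivalently, $\sum_j|y_i^Ty_j|\le8D^{5/2}$. For $j\notin\mathcal B$ we have $\|y_j\|^2\le D/n$. Hence

$$\|Y''Y'^T\|_F^2\le8D^{5/2}\sqrt{D/n}\sum_{i\in\mathcal B}\|y_i\|\le8D^4\sqrt{|\mathcal B|/n}\le Cn^{-0.155}.$$

Let $\Pi'$ be the spectral projection of $Y'^TY'$ onto the eigenvalues at least $n^{-0.075}$. Then $\|Y''\Pi'\|_F^2\le Cn^{-0.08}$ and $\|Y'(I-\Pi')\|_F^2\le pn^{-0.075}$. So

$$\|Y\Pi'-Y'\|_F\le Cn^{-0.0375}. \tag{C.2}$$

*Step 4: comparison of the losses.* For $x\le0.9\log(1/\rho)$ we have $\psi''(x)\ge(1-C\rho^{0.1})\rho e^x$. Thus $\psi(x)\ge(1-C\rho^{0.1})\rho(e^x-1-x)$ in this range.

The matrix $(x_{ij})_{i,j\notin\mathcal B}$ is positive semidefinite. By the Schur product theorem, $\sum_{i,j\notin\mathcal B}x_{ij}^k\ge0$ for all $k$. Dropping the terms with $k\ge3$ from the exponential series gives

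$$\frac1n\sum_{i,j\notin\mathcal B}\psi(x_{ij})\ge\tfrac12\|Y'Y'^T\|_F^2-C\rho^{0.1}D^4,$$

and the last term is $o(1)$.

The remaining part of (7) on these pairs is $-\operatorname{tr}Y'^T\bar BY'$, where $\bar B=(A-\rho\mathbf 1\mathbf 1^T)/\sqrt D$. This matrix is bounded and satisfies $\Pi\bar B\Pi=B$. By (C.2), replacing $Y'$ with $Y\Pi'$ costs $O(D^3n^{-0.0375})=o(1)$. Since $\beta\ge0$, we conclude that

$$\mathcal C(W)\ge\mathcal L^\circ(W\Pi')+\eta\|W-W\Pi'\|_F^2-o(1).$$

By Step 1, $W\Pi'$ is a near-minimizer of $\mathcal L^\circ$ and $\|W-W\Pi'\|_F\to0$. Near-minimizers are bounded, so $\mathcal L(W)\le\min\mathcal L+o(1)$.

*Step 5: consequences.* Write $YY^T=\sum_{j\le p}\sigma_ju_ju_j^T$ with orthonormal $u_j\in\operatorname{col}(\Phi)$. Order the terms so that $b_j=(u_j^THu_j-\beta)_+$ is nonincreasing, and put $t_j=(\theta_j-\beta)_+$. Ky Fan's inequality bounds the partial sums of the $b_j$ by those of the $t_j$. Summation by parts then gives $\sum_jb_j(t_j-b_j)\ge0$. Therefore

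$$o(1)\ge\mathcal L^\circ(W)+\tfrac12\sum_jt_j^2\ge\tfrac12\sum_j\big[(\sigma_j-b_j)^2+(t_j-b_j)^2\big].$$

If $\mu>\mu_c$, a leading singular vector of $Y$ thus has singular value at least $c$ and Rayleigh quotient $\theta_1-o(1)$. Lemma 4(iii) applies.

If $\mu<\mu_c$, there are three cases.

- If $\beta<\theta_*$, all $u_j$ have Rayleigh quotient $\theta_*-o(1)$. Lemma 4(ii) gives (A.9).
- If $\beta>\theta_*$, then (C.1) and Lemma 4(i) give $\mathcal C(W)\ge\operatorname{tr}Y^T(\beta-H)Y>0$ unless $Y=0$. So $Y=0$, and (A.9) holds.
- If $\beta=\theta_*$, all $t_j$ tend to zero, so $\|Y\|_F\to0$.

The proofs of Theorem 1(a) and (b) used no property of $Y$ other than (A.9). ∎
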